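# The Johnson-Lindenstrauss Lemma without coordinates, in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that we are given upper and lower bounds on $m$ of the distances among $n$ points, and that these bounds can be met in some Euclidean space. We give a randomized algorithm that meets them up to a factor of $(1\pm\epsilon)$ in $O(\log n/\epsilon^2)$ dimensions, using $(m+n)\,\mathrm{poly}(\log n/\epsilon)$ arithmetic operations. Consequently, a metric given by its distance matrix can be embedded with distortion within $1+\epsilon$ of its least Euclidean distortion in $n^2\,\mathrm{poly}(\log n/\epsilon)$ operations.

For a connected graph with $m$ edges whose lengths have polynomially bounded ratio, and any fixed $0<\gamma\le 1$, we come within a factor $O(\gamma^{-2})$ of the least distortion in time $mn^{\gamma}\,\mathrm{polylog}\,n$. Assuming the Strong Exponential Time Hypothesis, the least distortion of a graph cannot be estimated within a factor of $1.007$ in time $O(m^{2-\gamma})$.

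## 1 Introduction

The lemma of Johnson and Lindenstrauss [10] is easy to apply when the points have coordinates, since one only has to multiply by a random matrix. Often the input consists of distances alone. This is the case when Dasgupta and Gupta [6], following Matoušek [14], embed a weighted graph into few dimensions. The graph must first be placed in Euclidean space, and only then can it be projected.

Linial, London and Rabinovich [13] showed that the best such placement is the solution of a semidefinite program with about $n^2$ constraints. The known bounds for interior point methods on this program exceed $n^4$. Arora, Hazan and Kale [2] solved it approximately in time roughly $n^3$, multiplied by a factor that grows polynomially with the spread of the distances. When only some of the distances are constrained, the problem is called graph realization, and it too is treated by semidefinite programming [20].

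In this note we solve both problems, to within $1+\epsilon$, in time nearly linear in the size of the input. For sparse graphs we also approximate the least distortion within a constant factor in much less time than it takes to list the distances. We know of no earlier algorithm with any of these guarantees.

Nearly linear time solvers are known for semidefinite programs over unit vectors with additive error, such as the relaxation of Max-Cut [3, 11, 21]. They do not apply directly, because each distance must be controlled at its own scale. Our main step is a change of variables that turns any system of distance bounds into a program of that kind. It comes from the preconditioners for the transshipment problem introduced by Sherman [19] and developed in [1, 12, 18], which we apply to maps with values in Hilbert space.

## 2 The Johnson-Lindenstrauss Lemma without coordinates

An *instance* is a graph on a set $V$ of $n\ge2$ vertices, in which each of the $m$ edges $e$ carries a lower bound $a_e\in[0,\infty)$ and an upper bound $b_e\in[0,\infty]$. Repeated bounds on the same pair are merged. A *realization* is a map $g$ from $V$ into a Euclidean space of any dimension such that $a_e\le\|g(u)-g(v)\|\le b_e$ for every edge $e=uv$.

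Running time counts operations on real numbers, including elementary functions, rounding, and uniform or Gaussian samples.

**Theorem 2.1** *There is a randomized algorithm which, given an instance and $0<\epsilon<1$, runs in time $(m+n)\,\mathrm{poly}(\log n/\epsilon)$ and either reports failure or returns a map $f:V\to\mathbb R^k$, with $k=O(\log n/\epsilon^2)$, such that*

$$(1-\epsilon)\,a_e\ \le\ \|f(u)-f(v)\|\ \le\ (1+\epsilon)\,b_e\qquad\text{for every edge } e=uv. \tag{1}$$

*If the instance has a realization, a map is returned with probability at least $1/2$.*

There is no restriction on the graph or on the sizes of the bounds. Condition (1) is checked before a map is returned, so repetition makes the failure probability as small as we like.

We use random projection in its Gaussian form. Let $G$ have $k$ rows and independent $N(0,1/k)$ entries. For any $M$ fixed vectors, some $k=O(\gamma^{-2}\log(M/p))$ ensures that with probability at least $1-p$, all $x,y$ among them satisfy

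$$|\langle Gx,Gy\rangle-\langle x,y\rangle|\le\gamma\|x\|\|y\|. \tag{2}$$

The upper bounds of an instance say that $g$ is 1-Lipschitz for a shortest path metric. Our structural lemma writes all such maps as one fixed sparse linear function of vectors in the unit ball. In the other direction, every choice of vectors in the unit ball gives a map with a small Lipschitz constant.

**Lemma 2.2** *Let $\rho$ be the metric of a connected graph with $n$ vertices, $m$ edges and lengths in $[1,\Phi]$, and let $L=\log(n\Phi)$. In time $m\,\mathrm{poly}(L)$ we can construct vectors $R_v\in\mathbb R^N$, for $v\in V$, each with at most $s=O(L^3)$ nonzero entries, such that $N\le ns$ and the following hold with probability at least $9/10$.*

*2.2a. For all $u,v$ we have $\rho(u,v)\le\|R_u-R_v\|_1\le\alpha\rho(u,v)$, where $\alpha=O(L^2)$.*

*2.2b. For every 1-Lipschitz map $g$ from $(V,\rho)$ into a Euclidean space, there are vectors $z_1,\dots,z_N$ of length at most 1 such that, for all $u,v$,*
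$$g(u)-g(v)=\sum_i (R_u-R_v)_i\,z_i .$$

The second lemma solves the resulting problem with additive error.

**Lemma 2.3** *Let $r_1,\dots,r_m\in\mathbb R^N$ have at most $2s$ nonzero entries each, with $\|r_e\|_1\le1$, and let $\ell_e,h_e\in[0,1]$ and $0<\delta<1$. For a system $z=(z_1,\dots,z_N)$ of vectors of length at most 1, put*
$$Q_e(z)=\Big\|\sum_i r_{e,i}z_i\Big\|^2 .$$
*Suppose that some system has $\ell_e\le Q_e\le h_e$ for all $e$. Then in time $(m+N)\,\mathrm{poly}(s,\log(m+N),1/\delta)$ we can find a system $z$, in dimension $\mathrm{poly}(\log(m+N),1/\delta)$, which with probability at least $9/10$ has $\ell_e-\delta\le Q_e(z)\le h_e+\delta$ for all $e$.*

Both lemmas are proved in Section 4.

**Proof:** (Theorem 2.1)

*Bounded range.* Suppose first that the edges with finite upper bounds form a connected graph on $V$, and that these bounds lie in $[1,\Phi]$. In this case we allow an extra factor $\mathrm{poly}(\log(n\Phi))$ in the running time.

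Apply Lemma 2.2 to this graph with the lengths $b_e$. For each edge $e=uv$ of the instance, set

$$w_e=\|R_u-R_v\|_1,\qquad r_e=\frac{R_u-R_v}{w_e},\qquad \ell_e=\min\Big\{1,\frac{a_e^2}{w_e^2}\Big\},\qquad h_e=\min\Big\{1,\frac{b_e^2}{w_e^2}\Big\}.$$

A realization $g$ is 1-Lipschitz, so Lemma 2.2b gives a system with $w_e^2Q_e=\|g(u)-g(v)\|^2$. Since $Q_e\le1$ always, this system meets the hypothesis of Lemma 2.3, and $\ell_e=a_e^2/w_e^2$. Let $z$ be the output of that lemma for $\delta=\epsilon/(3(2s+1)\alpha^2)$, and define

$$F(v)=\Big(\sum_i R_{v,i}z_i,\ \ \sqrt{2s\delta}\,R_v\Big).$$

Then
$$\|F(u)-F(v)\|^2=w_e^2\big(Q_e(z)+2s\delta\|r_e\|^2\big).$$

The vector $r_e$ has $\ell_1$ norm one and at most $2s$ nonzero entries, so $1/(2s)\le\|r_e\|^2\le1$. The second term therefore makes up for the additive error in the lower bound, however small $a_e$ may be. For the upper bound we use $w_e\le\alpha b_e$. Together,

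$$a_e^2\ \le\ \|F(u)-F(v)\|^2\ \le\ b_e^2+(2s+1)\delta w_e^2\ \le\ (1+\epsilon/3)\,b_e^2 .$$

Now take $f=GF$, and apply (2) to the $m$ differences with $\gamma=\epsilon/3$ and $p=1/10$. This gives (1) with probability at least $7/10$. The vectors $F(v)$ are sparse, so the multiplication fits in the time bound.

*General bounds.* Put $\eta=\epsilon/20$, $\Lambda=n/\eta$ and $P=\lceil1/\eta\rceil$. For each integer $i$, form an instance $I_i$ as follows.

- Contract all edges with $b_e<\Lambda^{i-1}$, and call the resulting vertices *classes*.
- Keep the upper bounds that lie in $[\Lambda^{i-1},\Lambda^{i+P+1}]$.
- Keep the lower bounds that lie in $[\Lambda^i,\Lambda^{i+P})$, multiplied by $1-3\eta$.
- Add a vertex $o$. Join it, with upper bound $B=\Lambda^{i+P+1}/2$, to every class that occurs in a kept bound. Discard the other classes.

We claim that $I_i$ has a realization if the original instance does. Start from a realization $g$, and let $\sigma=\Lambda^{i-1}$. The map that moves each point $x$ towards a fixed point $c$ by $\min\{\sigma,\|x-c\|\}$ is 1-Lipschitz, being a translate of the identity minus the projection onto a ball. Go through a spanning forest of the contracted edges, and for each edge apply this map with $c$ the current position of one endpoint. Each class collapses to a point and no distance increases. No point moves by more than $n\sigma=\eta\Lambda^i$, so a pair with a kept lower bound is still at distance at least $(1-2\eta)a_e$.

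Next, since the Gaussian kernel is positive definite, there is a map $\varphi$ with
$$\langle\varphi(x),\varphi(y)\rangle=B^2e^{-\|x-y\|^2/2B^2}.$$
Its image lies on the sphere of radius $B$, and we put $o$ at the center. It turns a squared distance $d^2$ into $2B^2(1-e^{-d^2/2B^2})$. This is increasing in $d$, is at most $d^2$, and is at least $(1-\Lambda^{-2})d^2$ for $d\le\Lambda^{i+P}$. The claim follows.

After rescaling, $I_i$ falls under the first case with $\Phi=\Lambda^{P+2}$, so $\log\Phi\le\mathrm{poly}(\log n/\epsilon)$. We solve, with accuracy $\eta$, only those $I_i$ that contain a lower bound. Each original bound occurs in at most $P+3$ instances, so their total size is $O(mP)$. Repeating each call $O(\log(mP))$ times, we solve them all with probability at least $9/10$.

Let $f_i$ be the solution of $I_i$, translated so that $f_i(o)=0$. Extend it by zero to the discarded classes and regard it as a map on $V$. Put $f_i=0$ for all other $i$, and let $F=P^{-1/2}\bigoplus_i f_i$.

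A positive lower bound is kept in exactly $P$ instances. A finite upper bound $b_e$ is kept in at most $P+3$. In every other instance, either $e$ is contracted, or $\Lambda^{i+P+1}<b_e$ and the image of $f_i$ has diameter at most $(1+\eta)\Lambda^{i+P+1}$. The squares of these diameters sum to at most $2(1+\eta)^2b_e^2$. Hence

$$(1-\eta)(1-3\eta)\,a_e\ \le\ \|F(u)-F(v)\|\ \le\ (1+\eta)\sqrt{1+5\eta}\;b_e .$$

A last projection, with $\gamma=\eta$ and $p=1/10$, gives (1).

This projection has the form $f(v)=P^{-1/2}\sum_iG_if_i(v)$ with independent Gaussian blocks $G_i$. To compute it, process the relevant $i$ in increasing order, maintain the classes by union-find, and record the forest of merges. Add the vector $G_if_i(C)$ at the node of each class $C$ of $I_i$. One traversal from the roots then gives all the sums. ∎

## 3 An Application: Embedding with least distortion

The *distortion* of an injective map $f$ from a finite metric $(X,\rho)$ into Euclidean space is the product of the Lipschitz constants of $f$ and $f^{-1}$. Write $c_2(X)$ for the least distortion in any dimension. Bourgain [4] proved that $c_2(X)=O(\log n)$ whenever $|X|=n$.

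**Corollary 3.1** *Given $0<\epsilon<1$ and the distance matrix of an $n$-point metric $X$, a randomized algorithm finds in time $n^2\,\mathrm{poly}(\log n/\epsilon)$, with probability at least $1/2$, an embedding into $O(\log n/\epsilon^2)$ dimensions with distortion at most $(1+\epsilon)c_2(X)$.*

**Proof:** Let $\eta=\epsilon/10$. For each power $D$ of $1+\eta$, from 1 until Bourgain's bound is passed, apply Theorem 2.1 with accuracy $\eta$, lower bounds $\rho(u,v)/D$ and upper bounds $\rho(u,v)$. Keep the best map returned. The first $D\ge c_2(X)$ gives a realizable instance, and a solution of it has distortion at most $(1+\eta)^2(1-\eta)^{-1}c_2(X)$. ∎

For fixed $\epsilon$ this running time is optimal up to logarithmic factors. Indeed, if all distances equal 1 except for a single tiny one, a good embedding reveals the exceptional pair, and finding it takes $\Omega(n^2)$ queries.

For $k\le\log n$, a further random projection into $\mathbb R^k$ multiplies the distortion by $O(n^{2/k}\sqrt{(\log n)/k})$ with constant probability [6, 14]. In the same time bound we therefore obtain the embedding into arbitrary dimensions of [6], with $c_2(X)$ in place of the worst case factor $\log n$.

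If the metric is given by a sparse graph, even listing the distances takes time quadratic in the input. This can be avoided at the price of a constant factor.

**Theorem 3.2** *Fix $0<\gamma\le1$. Let $X=(V,\rho)$ be the metric of a connected graph with $n$ vertices, $m$ edges and lengths in $[1,\Phi]$. In time $mn^\gamma\,\mathrm{polylog}(n\Phi)$, a randomized algorithm returns a number $D^*$ and a map $f:V\to\mathbb R^{O(\log n)}$ such that, with probability at least $1/2$,*
$$c_2(X)\ \le\ \mathrm{distortion}(f)\ \le\ D^*\ \le\ C\gamma^{-2}c_2(X).$$
*Here $C$ is an absolute constant. The constant in the running time depends on $\gamma$.*

The proof keeps an implicit list of far apart pairs that have not yet been separated. It samples constraints from this list, in the manner of Clarkson [5], and satisfies them using Theorem 2.1. It then shortens the list by locality-sensitive hashing [7, 9]. Far apart pairs are recognized by random partitions, as in Mendel and Naor [15]. We use the partitions of Miller, Peng and Xu [16], whose proof is included in Section 4.

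**Lemma 3.3** *Let $r>0$ and $t\ge1$. In time $O(m\log n)$ we can sample a partition of a connected weighted graph into clusters of $\rho$-diameter at most $12tr$, and compute the distance of each vertex to the complement of its cluster. For each vertex, this distance exceeds $r$ with probability at least $\frac12n^{-1/t}$.*

A vertex for which this distance exceeds $r$ is called *padded*. The distance to the empty set is infinite.

**Proof:** (Theorem 3.2)
Set
$$t=\lceil10/\gamma\rceil,\quad q=\Big\lceil\frac{\log_2n}{t}\Big\rceil+1,\quad \theta=2^q,\quad T=8t,\quad J=\lceil5\theta^9\ln n\rceil ,$$
so that $2n^{1/t}\le\theta\le4n^{1/t}$. By Corollary 3.1 we may assume that $n$ is large in terms of $t$. In particular, $J\le n$.

We make a run for each of $D=1,2,4,\dots$, until Bourgain's bound is passed, and use the first run that is completed. A run has $2T$ rounds.

*Tasks.* Create $J$ tasks for each power of two $r\in[1/(24t),\,n\Phi]$ and each set $I$ of exactly $T$ rounds. Each task has its own independent partition from Lemma 3.3, with parameters $r$ and $t$. It also has a second partition of $V$, into *buckets*, which initially has a single bucket.

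An ordered pair $(u,v)$ is *active* in a task if $u$ is padded, $u$ and $v$ lie in different clusters, and they lie in the same bucket. An active pair has $\rho(u,v)>r$. If we sort the vertices by bucket and then by cluster, the partners of each $u$ form at most two intervals. We can thus count the active pairs, and draw uniform samples in $O(\log n)$ time each, without listing them.

*A round.* Each round has three steps.

1. From every task that has active pairs, sample $M$ of them independently, where $M$ is fixed below. Give each sample the lower bound $r/D$, and give each edge of the graph its length as an upper bound.

2. Run the algorithm of Theorem 2.1 on this instance with $\epsilon=1/4$, up to $O(\log n)$ times. If it always fails, abandon the run. Otherwise translate the solution so that a fixed vertex is at the origin, and round its coordinates to multiples of $1/(200tD\sqrt k)$. In round $i$, call the result $f_i$. Rounding changes distances by at most $1/(100tD)$. Hence $f_i$ is 2-Lipschitz and puts every sample at distance at least $r/(2D)$.

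3. For every task with $i\in I$, split the buckets according to the values of $q$ fresh independent functions
$$v\mapsto\Big\lfloor\frac{2D}{r}\langle\xi,f_i(v)\rangle+U\Big\rfloor ,$$
where $\xi$ is a standard Gaussian vector and $U$ is uniform in $[0,1]$.

If $D\ge c_2(X)$, an optimal embedding scaled to be 1-Lipschitz realizes every instance in step 1. So with probability $1-O(1/n)$, some run with $D<2c_2(X)$ is completed.

*The active pairs disappear.* In a given run, all possible maps $f_i$ belong to a fixed family $\mathcal F$ of maps into a bounded grid, with $\ln|\mathcal F|\le n\,\mathrm{polylog}(n\Phi)$. Suppose that a member of $\mathcal F$ puts more than a $1/\theta$ fraction of the active pairs of a task at distance less than $r/(2D)$. The samples miss all these pairs with probability at most $e^{-M/\theta}$. Take a union bound over $\mathcal F$ and over all tasks, rounds and runs. For a suitable $M=\theta n\,\mathrm{polylog}(n\Phi)$, such a miss never happens, except with probability $1/n$. In that case we call the samples *good*.

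One function in step 3 separates two vertices at $f_i$-distance $d$ with probability $\mathrm E\min\{1,\,2Dd|\xi_1|/r\}$. This is at most $2Dd/r$. If $d\ge r/(2D)$, it is at least $\mathrm E\min\{1,|\xi_1|\}>1/2$.

When the samples are good, each splitting therefore multiplies the expected number of active pairs by at most $1/\theta+2^{-q}\le n^{-1/t}$. A task is split $T$ times. By Markov's inequality, for each task,

$$\Pr[\text{the run is completed with good samples, and an active pair remains}]\ \le\ n^{2-T/t}=n^{-6}. \tag{3}$$

*A contracted pair would have survived.* Fix $u\ne v$, and let $r$ be the largest power of two with $12tr<\rho(u,v)$. Then $r\ge\rho(u,v)/(24t)$. Call round $i$ *bad* if $\|f_i(u)-f_i(v)\|\le r/(4tD)$.

Fix a set $I$ of $T$ rounds, and consider the $J$ tasks that belong to $r$ and $I$. In each of them, $u$ and $v$ lie in different clusters. So the pair is initially active with probability at least $1/\theta$, independently for different tasks. In a bad round, given everything before step 3, the tasks keep $u$ and $v$ together independently, each with probability at least
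$$(1-1/(2t))^q\ge\theta^{-1/t}.$$

For the analysis, declare that every task keeps the pair together in a round that is not bad or is not reached. The conditional lower bound then holds in every round of $I$, so these events dominate independent trials. Therefore

$$\Pr[\text{all rounds of } I\text{ are bad, and }(u,v)\text{ ends active in none of the } J \text{ tasks}]\ \le\ (1-\theta^{-9})^J\le n^{-5}.$$

Combine this with (3) and $J\le n$. The probability that the run is completed with good samples and that all rounds of $I$ are bad is at most $2n^{-5}$. Now take a union bound over the pairs, the sets $I$ and the runs. With probability $1-O(1/n)$, every pair has fewer than $T$ bad rounds in every completed run.

The map $F=(2T)^{-1/2}\bigoplus_if_i$ is then 2-Lipschitz, and
$$\|F(u)-F(v)\|\ \ge\ \frac1{\sqrt2}\cdot\frac r{4tD}\ \ge\ \frac{\rho(u,v)}{96\sqrt2\,t^2D}.$$
Its distortion is at most $272t^2D$. With probability at least $9/10$, a projection into $O(\log n)$ dimensions loses at most a further factor of 2. We return the projected map and $D^*=544t^2D$.

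There are $O_t(J\log(n\Phi))$ tasks. Each needs one partition, and contributes $M$ constraints per round. The total time is $mn^{10/t}\,\mathrm{polylog}(n\Phi)$, as claimed. ∎

The constant factor in the estimate $D^*$ cannot be replaced by $1+\epsilon$, unless the Strong Exponential Time Hypothesis (SETH, taken here for randomized algorithms) is false.

**Proposition 3.4** *Assuming SETH, there is no $\gamma>0$ for which a number in $[c_2(X),\,1.007\,c_2(X)]$ can be computed in time $O(m^{2-\gamma})$ for graphs with $m$ edges, even if all lengths are $1$ or $2/3$.*

**Proof:** Roditty and Vassilevska Williams [17] proved that, under SETH, time $O(m^{2-\gamma})$ does not suffice to tell whether a connected unweighted graph $H$ has diameter at most 2 or at least 3.

Take the cube $\{0,1\}^5$ and replace each even vertex $w$ by a copy $\{x_w:x\in H\}$ of $H$, with edges of length $2/3$. Join every vertex of this copy to the five neighbors of $w$ by edges of length 1. The new graph has size linear in that of $H$. Vertices over different points of the cube are at their Hamming distance, and $\rho(x_w,y_w)=\min\{2,\frac23d_H(x,y)\}$.

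Suppose that $H$ has diameter at most 2, and let $\kappa=5-8/45$. Send each odd $w$ to $\sqrt\kappa\,w$, and send $x_w$ to $\sqrt\kappa\,w+\sqrt{8/9}\,e_{x,w}$, where the $e_{x,w}$ are new orthonormal vectors. Two vertices of the same copy land at distance $4/3$. Since $\kappa>4$ and $5\kappa+8/9=25$, no distance is contracted. The squared stretch of an edge is either $4$ or $\kappa+8/9$. Thus $c_2(X)^2\le257/45$.

Suppose instead that $d_H(x,y)\ge3$, and let $f$ be a $D$-Lipschitz embedding that contracts no distance. For even $w$, let $f(w)$ denote the midpoint of $f(x_w)$ and $f(y_w)$, and let $\sigma_w\ge1$ be half their distance. For odd $w'$,
$$\|f(w)-f(w')\|^2=\tfrac12\|f(x_w)-f(w')\|^2+\tfrac12\|f(y_w)-f(w')\|^2-\sigma_w^2 .$$

Enflo's inequality [8] states that for any map of a cube into Euclidean space, the squared lengths of the main diagonals sum to at most those of the edges. Here each edge and each diagonal has exactly one even end, so
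$$\sum_{w\text{ even}}(25-\sigma_w^2)\ \le\ 5\sum_{w\text{ even}}(D^2-\sigma_w^2).$$
This gives $D^2\ge29/5=261/45$, and $\sqrt{261/257}>1.007$. ∎

## 4 Proofs of the lemmas

**Proof of Lemma 3.3:**

Give each vertex $c$ an independent exponential variable $\delta_c$ of rate $\beta=(\ln n)/(2tr)$. Assign each $v$ to the $c$ that minimizes $\rho(v,c)-\delta_c$. This takes one run of Dijkstra's algorithm from an added source. Since $v$ is itself a candidate, the winner has $\rho(v,c)\le\delta_c$. With probability at least $1-n^{-2}$ all $\delta_c$ are at most $6tr$, which gives the diameter bound. Otherwise we return the partition into singletons.

Condition on the winner $c$ at $v$ and on all the other variables. Then $\delta_c$ is conditioned only to exceed a threshold, so $c$ wins by more than $2r$ with probability at least $e^{-2\beta r}=n^{-1/t}$. In that case it also wins at every vertex within distance $r$ of $v$. So $v$ is padded with probability at least $n^{-1/t}-n^{-2}\ge\frac12n^{-1/t}$.

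To find the distances to the complements, label each vertex with the length of its shortest edge into another cluster, and run Dijkstra's algorithm inside the clusters from these labels. ∎

**Proof of Lemma 2.2:**

The construction is close to the oblivious routing of [18]. Let $t=\log_2n$ and $J=\lceil\log_2(n\Phi)\rceil$. For $0\le j\le J$ we build a family of clusters of diameter at most $2^j$. For each $v$ we also build a probability vector $p_j(v)$, supported on those clusters of the family that contain $v$, such that

$$\|p_j(u)-p_j(v)\|_1\le384\,t\,2^{-j}\rho(u,v). \tag{4}$$

For $j=0$ take the singletons, and for $j=J$ take the single cluster $V$. Both satisfy (4).

For the other $j$, let $r=2^j/(12t)$ and take all the clusters of $q$ independent partitions from Lemma 3.3. Clusters of different partitions count as distinct. Each vertex is padded with probability at least $1/4$ in each partition. By the Chernoff bound, for some $q=O(L)$, with probability at least $9/10$ every vertex is padded in at least $q/8$ partitions at every level. We assume that this holds.

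Let $\phi(v)$ be the vector with coordinates $\phi_C(v)=\min\{r,\rho(v,V\setminus C)\}$. Each coordinate is 1-Lipschitz in $v$, and at most $q$ of them are nonzero at any vertex. Hence
$$\|\phi(u)-\phi(v)\|_1\le2q\rho(u,v),\qquad\|\phi(v)\|_1\ge qr/8 .$$
For $p_j(v)=\phi(v)/\|\phi(v)\|_1$ we get
$$\|p_j(u)-p_j(v)\|_1\le\frac{2\|\phi(u)-\phi(v)\|_1}{\|\phi(v)\|_1}\le\frac{32\rho(u,v)}{r},$$
which is (4).

Now define
$$R_v=\bigoplus_{j=0}^{J-1}3\cdot2^j\,p_j(v)\otimes p_{j+1}(v),$$
and retain only the coordinates that are nonzero for some $v$. Each $R_v$ has at most $s=Jq^2$ nonzero entries. For probability vectors,
$$\|p\otimes p'-\tilde p\otimes\tilde p'\|_1\le\|p-\tilde p\|_1+\|p'-\tilde p'\|_1 .$$
So (4) gives the upper bound in 2.2a, with $\alpha=1728\,tJ$.

For 2.2b, choose a vertex $x_C$ in every cluster $C$. A retained coordinate is a triple $(j,C,C')$ in which $C$ and $C'$ intersect, so $\rho(x_C,x_{C'})\le3\cdot2^j$. The vector
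$$z_{(j,C,C')}=\frac{g(x_C)-g(x_{C'})}{3\cdot2^j}$$
therefore has length at most 1. Writing $g_j(v)=\sum_Cp_j(v)_C\,g(x_C)$, we have
$$\sum_iR_{v,i}z_i=\sum_{j=0}^{J-1}\big(g_j(v)-g_{j+1}(v)\big)=g(v)-g(x_V).$$
This proves 2.2b. Applying it to the real function $g=\rho(\cdot,v)$ gives the lower bound in 2.2a. ∎

Lemma 2.3 rests on the following statement, versions of which appear in [3, 11, 21]. We include a proof because we need explicit low dimensional vectors that lie exactly in the unit ball.

**Lemma 4.1** *Let $C$ be a symmetric $N\times N$ matrix with $M$ nonzero entries and $\sum_{i,j}|C_{ij}|\le1$. Let $\mathrm{OPT}$ be the maximum of $\sum_{i,j}C_{ij}\langle z_i,z_j\rangle$ over vectors of length at most 1. For $0<\delta,p<1$, in time $(M+N)\,\mathrm{poly}(\log(2N/p),1/\delta)$ we can find such vectors, in dimension $\mathrm{poly}(\log(2N/p),1/\delta)$, whose value is at least $\mathrm{OPT}-\delta$ with probability at least $1-p$.*

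**Proof:** Discard the indices of zero rows. Let $d_i=\sum_j|C_{ij}|$ and $A_{ij}=C_{ij}/\sqrt{d_id_j}$. By the inequality of arithmetic and geometric means, every $y\in\mathbb R^N$ satisfies

$$\sum_{i,j}|A_{ij}||y_i||y_j|\le\sum_iy_i^2 . \tag{5}$$

In particular the operator norm of $A$ is at most 1. An optimal system $z^*$ gives a positive semidefinite matrix $X^*_{ij}=\sqrt{d_id_j}\langle z_i^*,z_j^*\rangle$, with $\langle A,X^*\rangle=\mathrm{OPT}$, $X^*_{ii}\le d_i$ and $\mathrm{tr}\,X^*\le1$. Set
$$\lambda=\frac4\delta,\qquad\gamma=\frac{\delta}{16(1+\lambda)},\qquad\eta=\frac{\delta}{4(1+\lambda)^2},\qquad T=\Big\lceil\frac{4\ln(N+1)}{\eta\delta}\Big\rceil .$$

Start with $H_1=0$. In step $\tau=1,\dots,T$, write $Z_\tau=1+\mathrm{tr}\,e^{H_\tau}$ and $X_\tau=e^{H_\tau}/Z_\tau$. We compute a matrix $U$ with few columns and Frobenius norm $\|U\|_F\le1$, such that

$$|\langle K,UU^{\mathsf T}-X_\tau\rangle|\le4\gamma\quad\text{for }K=A\text{ and for every diagonal 0-1 matrix }K. \tag{6}$$

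This computation is described at the end of the proof. Let $S$ be the set of rows with $\|U_i\|^2>d_i$, and let $\Pi_S$ be the diagonal projection onto $S$. Put
$$B_\tau=A-\lambda\Pi_S,\qquad H_{\tau+1}=H_\tau+\eta B_\tau .$$
The candidate of this step is $z_i=U_i/\max\{\sqrt{d_i},\|U_i\|\}$. We return the best of the $T$ candidates.

By the Golden-Thompson inequality, and since $e^x\le1+x+x^2$ for $|x|\le1$,
$$Z_{\tau+1}\ \le\ 1+\mathrm{tr}\big(e^{H_\tau}e^{\eta B_\tau}\big)\ \le\ Z_\tau\big(1+\eta\langle B_\tau,X_\tau\rangle+\eta^2(1+\lambda)^2\big).$$
Also $Z_1=N+1$, and $\ln Z_{T+1}\ge\max\{0,\lambda_{\max}(H_{T+1})\}\ge\langle H_{T+1},X^*\rangle$. It follows that
$$\frac1T\sum_\tau\langle B_\tau,X^*-X_\tau\rangle\ \le\ \frac{\ln(N+1)}{\eta T}+\eta(1+\lambda)^2\ \le\ \frac\delta2 .$$

Take a step whose term is at most $\delta/2$, and let $\xi=\sum_{i\in S}(\|U_i\|^2-d_i)$. By (6) and $X_{ii}^*\le d_i$,
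$$\mathrm{OPT}-\langle A,UU^{\mathsf T}\rangle+\lambda\xi\ \le\ \langle B_\tau,X^*-UU^{\mathsf T}\rangle\ \le\ 3\delta/4 .$$
The matrix $U'$ with rows $\sqrt{d_i}z_i$ has $\|U'\|_F\le1$ and $\|U-U'\|_F^2\le\xi$. So the value of this candidate is
$$\langle A,U'U'^{\mathsf T}\rangle\ \ge\ \langle A,UU^{\mathsf T}\rangle-2\sqrt\xi\ \ge\ \langle A,UU^{\mathsf T}\rangle-\lambda\xi-1/\lambda\ \ge\ \mathrm{OPT}-\delta .$$

It remains to obtain (6). The matrix $H_\tau$ has at most $M+N$ nonzero entries, and its norm is at most $\eta T(1+\lambda)$. A Taylor polynomial $Y$ for $e^{H_\tau/2}$, of degree $O(\eta T(1+\lambda)+\log(N/\gamma))$, satisfies $\|Y^2-e^{H_\tau}\|\le\gamma/N$. Choose a fresh Gaussian matrix $G$, with enough rows that (2) holds for the rows of $Y$ with probability at least $1-p/T$. Compute $W=YG^{\mathsf T}$ by sparse matrix-vector products, without forming $Y$.

By (2) and (5), each $K$ in (6) satisfies
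$$|\langle K,WW^{\mathsf T}-e^{H_\tau}\rangle|\ \le\ \gamma\,\mathrm{tr}\,Y^2+\gamma\ \le\ 2\gamma Z_\tau .$$
Taking $K=I$ shows that $\hat Z=1+\|W\|_F^2$ is within $2\gamma Z_\tau$ of $Z_\tau$. Since $|\langle K,WW^{\mathsf T}\rangle|\le\hat Z$, the matrix $U=W/\sqrt{\hat Z}$ satisfies (6). ∎

**Proof of Lemma 2.3:**

List the $2m$ functions $Q_e-h_e$ and $\ell_e-Q_e$ as $\psi_1,\dots,\psi_{2m}$. They take values in $[-1,1]$, and by hypothesis some system makes all of them nonpositive. Let $\eta=\delta/4$ and $T=\lceil16\delta^{-2}\ln(2m)\rceil$.

In step $\tau=1,\dots,T$, let $\pi$ be the probability vector proportional to the weights
$$\exp\Big(\eta\sum_{\tau'<\tau}\psi_j(z^{\tau'})\Big).$$
Up to an additive constant, $-\sum_j\pi_j\psi_j$ is a form $\sum_{i,i'} C_{ii'}\langle z_i,z_{i'}\rangle$, where $C$ is a convex combination of the matrices $\pm r_er_e^{\mathsf T}$. Thus $C$ has at most $4ms^2$ nonzero entries, and their absolute values sum to at most 1. Lemma 4.1, with error $\delta/2$ and failure probability $1/(10T)$, gives a system $z^\tau$ with $\sum_j\pi_j\psi_j(z^\tau)\le\delta/2$.

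The total weight starts at $2m$, and grows in each step by a factor of at most $1+\eta\delta/2+\eta^2$. Hence for every $j$,
$$\frac1T\sum_\tau\psi_j(z^\tau)\ \le\ \frac{\ln(2m)}{\eta T}+\frac\delta2+\eta\ \le\ \delta .$$
The vectors $z_i=T^{-1/2}(z_i^1,\dots,z_i^T)$ have length at most 1, and $Q_e(z)$ is the average of the $Q_e(z^\tau)$. They form the required system. ∎

## References

[1] Andoni, A., Stein, C. and Zhong, P. Parallel approximate undirected shortest paths via low hop emulators. *Proc. 52nd Symposium on Theory of Computing*, 2020.

[2] Arora, S., Hazan, E. and Kale, S. Fast algorithms for approximate semidefinite programming using the multiplicative weights update method. *Proc. 46th Symposium on Foundations of Computer Science*, 2005.

[3] Arora, S. and Kale, S. A combinatorial, primal-dual approach to semidefinite programs. *J. ACM* **63**(2), 2016.

[4] Bourgain, J. On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.* **52**, 1985, pp. 46–52.

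[5] Clarkson, K. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **42**(2), 1995, pp. 488–499.

[6] Dasgupta, S. and Gupta, A. An elementary proof of the Johnson-Lindenstrauss Lemma. Technical Report TR-99-006, International Computer Science Institute, 1999.

[7] Datar, M., Immorlica, N., Indyk, P. and Mirrokni, V. Locality-sensitive hashing scheme based on $p$-stable distributions. *Proc. 20th Symposium on Computational Geometry*, 2004.

[8] Enflo, P. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.* **8**, 1969, pp. 103–105.

[9] Indyk, P. and Motwani, R. Approximate nearest neighbors: towards removing the curse of dimensionality. *Proc. 30th Symposium on Theory of Computing*, 1998, pp. 604–613.

[10] Johnson, W. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26**, 1984, pp. 189–206.

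[11] Lee, Y. T. and Padmanabhan, S. An $\tilde O(m/\epsilon^{3.5})$-cost algorithm for semidefinite programs with diagonal constraints. *Proc. 33rd Conference on Learning Theory*, 2020.

[12] Li, J. Faster parallel algorithm for approximate shortest path. *Proc. 52nd Symposium on Theory of Computing*, 2020.

[13] Linial, N., London, E. and Rabinovich, Y. The geometry of graphs and some of its algorithmic applications. *Combinatorica* **15**, 1995, pp. 215–245.

[14] Matoušek, J. Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolinae* **31**(3), 1990, pp. 589–600.

[15] Mendel, M. and Naor, A. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.* **9**(2), 2007, pp. 253–275.

[16] Miller, G., Peng, R. and Xu, S. C. Parallel graph decompositions using random shifts. *Proc. 25th Symposium on Parallelism in Algorithms and Architectures*, 2013.

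[17] Roditty, L. and Vassilevska Williams, V. Fast approximation algorithms for the diameter and radius of sparse graphs. *Proc. 45th Symposium on Theory of Computing*, 2013.

[18] Rozhoň, V., Grunau, C., Haeupler, B., Zuzic, G. and Li, J. Undirected $(1+\epsilon)$-shortest paths via minor-aggregates: near-optimal deterministic parallel and distributed algorithms. *Proc. 54th Symposium on Theory of Computing*, 2022.

[19] Sherman, J. Generalized preconditioning and undirected minimum-cost flow. *Proc. 28th Symposium on Discrete Algorithms*, 2017.

[20] So, A. M.-C. and Ye, Y. Theory of semidefinite programming for sensor network localization. *Math. Program.* **109**, 2007, pp. 367–384.

[21] Steurer, D. Fast SDP algorithms for constraint satisfaction problems. *Proc. 21st Symposium on Discrete Algorithms*, 2010.
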